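# How Often One Transportation Problem Solves the Many-Visits TSP When the Columns Are in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosmadakis and Papadimitriou suggested attacking the many-visits traveling salesman problem by solving its transportation relaxation and testing the solution for connectivity. We find the asymptotic success probability of this test for the worst distance matrix, when the columns of the matrix are put in random order. If the numbers of visits to the $n$ cities are independent and uniform on $\{1,\dots,K\}$, this probability is $(1-1/K)^K+o(1)$ as $n\to\infty$, uniformly in $K$. One explicit matrix attains the bound for all $K$. The guarantee thus rises from $1/n$ for the ordinary TSP to about $1/4$ for $K=2$, and stops at $1/e$. In the same model, one extra capacity constraint per city raises it to $1-o(1)$ as $n$ and $K$ both tend to infinity.

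**Keywords:** Many-visits traveling salesman problem, transportation problem, probabilistic analysis, random permutation, connectivity, lower bound.

## 1. Introduction

An instance of the *many-visits TSP* consists of an $n\times n$ distance matrix $d$ and positive integers $k_1,\dots,k_n$. The matrix may be asymmetric, and its diagonal is arbitrary. We want a cheapest closed walk passing exactly $k_i$ times through each city $i$. Equivalently, we want a cheapest connected multidigraph in which city $i$ has indegree and outdegree $k_i$. Without the connectivity requirement this is a transportation problem, which we call $T$.

The algorithm of Cosmadakis and Papadimitriou [CP] solves $n^{\Theta(n)}$ transportation problems. Its running time was later reduced to $O^*(5^n)$ [BKMV] and $O^*(4^n)$ [KLNSW]. At the end of [CP] the authors observe that a single problem, $T$ itself, suffices whenever its solution is connected. They suggest that many visits should make this much more frequent than it is for the ordinary TSP. In this paper we prove that they are right in a general random model, and we determine how far their shortcut can be taken.

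Some randomness is needed, since a matrix with two distant clusters defeats the shortcut for every $k$. We allow an *arbitrary* matrix, and assume only that its columns are then put in random order, with ties broken at random. This includes matrices with independent, identically distributed entries. It also includes scheduling problems in which $d_{il}$ is any function of the final state of task $i$ and the initial state of task $l$, provided the initial states are drawn independently from a common distribution.

If all $k_i=1$, the solution of $T$ is a uniformly random permutation, so it is connected with probability $1/n$. We prove the following for every matrix.

- If the $k_i$ take two or more values, each on a fraction $p_v$ of the cities that is bounded away from zero, the probability is at least $\prod_v(1-p_v)-o(1)$.
- If the $k_i$ are independent and well spread over $\{1,\dots,K\}$, it is at least $1/e-o(1)$ as $n,K\to\infty$. No relation between $n$ and $K$ is needed.

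An example shows that neither bound can be raised. In the second case, however, the following small change makes the shortcut succeed with probability $1-o(1)$:

1. Add to $T$ the constraints that the loop at each city $i$ is used at most $k_i-1$ times. Call this problem $T'$.
2. Solve $T'$ as a min-cost flow problem [EK].
3. If the solution is connected, output it.

Every tour satisfies the new constraints, so any output is an optimal tour.

The closest earlier work that we know concerns one visit per city and independent entries. Karp [Ka] showed that the assignment bound is then nearly tight; see also [FS]. Frieze, Karp and Reed [FKR] studied when it is exactly tight. For integers uniform in $[0,L]$, this happens with probability tending to one if $L=o(n)$, where ties abound, and tending to zero if $L/n\to\infty$. For continuous entries, Bell and Frieze [BF] gave an exact algorithm that is quasi-polynomial with high probability, and a recent preprint [X] reports polynomial expected time. Our results use neither ties nor independent entries. The idea of keeping only the column symmetry is not ours; we recall it from a question of Frieze about the ordinary TSP.

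The main difficulty is that exchanging the columns of two cities with different $k_i$ changes the transportation problem itself. The usual symmetry argument is therefore lost. We replace it by finding large families of column orders in which a given set of cities can be cut off only once, or only a few times. Section 2 develops this idea and gives the example. Section 3 proves the lower bounds.

## 2. Optimal Flows with Columns in Random Order

### 2.1 The Model

Let $c$ be a real $n\times n$ matrix, $n\ge2$. We regard its cells as the edges of a complete bipartite graph on the rows and columns. We assume that $c$ is *generic*: no cycle of this graph has alternating sum zero. Let $\pi$ be a uniformly random permutation, independent of $k$, and put $d_{il}=c_{i\pi(l)}$.

Any matrix becomes generic if we add infinitesimal, independent, identically distributed continuous noise. It does not matter whether this is done before or after permuting. Our lower bounds therefore hold for all matrices when ties are broken in this way.

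City $i$ *owns* row $i$ and column $\pi(i)$, and its *loop* is the cell $(i,\pi(i))$. A *flow* is a nonnegative matrix. Problem $T$ asks for the cheapest flow in which the row and the column of each city $i$ both have sum $k_i$. We denote its optimum by $x$.

The digraph of a flow $y$ has an arc $(i,l)$ whenever $y_{i\pi(l)}>0$. We call $y$ *connected* if this digraph is connected. A set of cities is *closed* if no arc enters or leaves it, and city $i$ is *isolated* if $\{i\}$ is closed. We write $\|y\|=\max|y_{ij}|$ and $(n)_r=n(n-1)\cdots(n-r+1)$.

**Theorem 1:** Fix $A\ge1$. Let $k_1,\dots,k_n\in\{1,\dots,K\}$ be independent, with $\Pr(k_i=v)\le A/K$ for all $i,v$. As $\min(n,K)\to\infty$, uniformly over generic matrices and over such distributions:

(a) the optimum of $T'$ is connected with probability $1-o(1)$;

(b) the optimum of $T$ is connected with probability at least $1/e-o(1)$.

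**Theorem 2:** Fix $p>0$. Let $k$ take at least two values, and let each value $v$ that occurs be taken by a fraction $p_v\ge p$ of the cities. As $n\to\infty$, uniformly over generic matrices and such $k$, the optimum of $T$ is connected with probability at least $\prod_v(1-p_v)-o(1)$.

**Theorem 3:** Let $c$ be generic, with zero diagonal and all other entries in $[1,2)$. For every $k$, the optimum of $T$ is connected with probability at most $1/e+o(1)$. For $k$ as in Theorem 2, the probability is at most $\prod_v(1-p_v)+o(1)$.

**Corollary:** Let the $k_i$ be independent and uniform on $\{1,\dots,K\}$. Then, as $n\to\infty$, uniformly in $K\ge1$,
$$\min_{c\text{ generic}}\Pr(x\text{ is connected})=(1-1/K)^K+o(1).$$

**Proof:** For $K=1$ the probability is $1/n$. For fixed $K\ge2$, each $p_v$ tends to $1/K$ in probability, and Theorems 2 and 3 apply. Given any error tolerance, Theorems 1(b) and 3 cover all but finitely many $K$. ∎

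### 2.2 Comparing Two Optima

For a set $Q$ of cities, let $T_Q$ be $T$ with the *caps* $y_{i\pi(i)}\le k_i-1$ for $i\in Q$. This is a feasible network flow problem. Its optimum $\hat x$ is integral and, by genericity, unique. Let $Z$ be the set of cities of $Q$ whose loops are at their caps in $\hat x$. In the analysis, $Q$ will contain only cities with $k_i\ge3$.

Let $E$ be a set of cells. Call a flow $y$ *$E$-extreme* if there are potentials $u_i,v_j$ for which the reduced costs $c_{ij}-u_i-v_j$ are

- nonpositive on $E$,
- nonnegative outside $E$, and
- zero on the support of $y$ outside $E$.

This depends on $y$ only through its support. By genericity, the support outside $E$ is a forest. By duality, a feasible flow of $T_Q$ is optimal exactly when it is $E$-extreme for the set $E$ of loops at their caps. In particular, $x$ is $\emptyset$-extreme.

For flows $y,y'$ with equal row sums, define a weighted digraph $\Delta(y,y')$ on the rows and columns. It has an arc from column $j$ to row $i$ if $y_{ij}>y'_{ij}$, and the opposite arc if $y_{ij}<y'_{ij}$. The weight is $|y_{ij}-y'_{ij}|$. The net outflow of a row is zero, and that of a column is its sum in $y$ minus its sum in $y'$. The same holds if we keep only some of the rows. Vertices of positive and negative net outflow are *sources* and *sinks*.

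No arc enters the set of all vertices that can reach a given vertex, so this set has nonnegative net outflow. In particular, every sink is reachable from a source.

The first lemma is the familiar cyclic monotonicity of optimal flows.

**Lemma 1:** Let $y$ be $E$-extreme and $y'$ be $E'$-extreme, with equal row sums. If $y\ge y'$ on $E$ and $y'\ge y$ on $E'$, then $\Delta(y,y')$ is acyclic. Consequently:

(a) if the column sums are also equal, then $y=y'$;

(b) there are no disjoint nonempty sets $J,J'$ of columns such that each column of either set is reachable from the other set.

**Proof:** On a directed cycle, let $P$ be the cells with $y>y'$ and $N$ the others. The cells of $P$ lie in the support of $y$, and those of $N$ lie outside $E$. Since potentials cancel around a cycle, $c(P)\le c(N)$. The potentials of $y'$ give the reverse inequality, contradicting genericity. A failure of (a) or (b) would produce a cycle. ∎

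**Lemma 2:**

(a) Exchanging the columns of cities $i$ and $l$ changes each entry of $x$ by at most $|k_i-k_l|$.

(b) $\|\hat x-x\|$ is at most the number of cities of $Q$ that are isolated in $x$.

**Proof:** (a) The difference of the two optima is acyclic. It therefore decomposes into paths of total weight $|k_i-k_l|$.

(b) We argue as in [KLNSW, Lemma 3.2]. Decompose $\Delta(\hat x,x)$ into cycles of unit weight. Each of them, applied to $x$, increases the cost. For each isolated city of $Q$, select one cycle that lowers its loop. Applying only the selected cycles to $x$ gives a flow that lies between $x$ and $\hat x$ in every cell and satisfies all the caps. Since $\hat x$ is optimal, every cycle was selected. ∎

### 2.3 Sliding a City

Let $i$ be a city. A *block* for $i$ is a list of $m-1$ other cities, sorted so that their numbers of visits are $\kappa_1\le\dots\le\kappa_{m-1}$. Given a list of $m$ columns and a *position* $\tau\in\{1,\dots,m\}$, give the $\tau$-th column to $i$, and give the remaining columns, in order, to the block. We call this *sliding* $i$ through the block.

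Several cities may slide through disjoint blocks at once. If the column lists, the columns of all other cities, and the positions are chosen uniformly, then $\pi$ is uniform. We shall condition on all these choices except the positions.

Let positions $\tau<\tau'$ give $i$ the columns $j$ and $j'$. Let $\beta$ and $\beta'$ be the corresponding vectors of column demands due to the block alone. Then
$$\beta-\beta'=\begin{cases}-\kappa_\tau&\text{at } j,\\ \kappa_{r-1}-\kappa_r\le0&\text{at the $r$-th column, }\tau<r<\tau',\\ \kappa_{\tau'-1}&\text{at } j',\end{cases}\tag{1}$$
and $\beta-\beta'$ is zero elsewhere.

**Lemma 3:** Fix $k$ and $t\ge0$, and let $B=\{i:k_i>2t\}$. For every $i\in B$,
$$\Pr(x_{i\pi(i)}\ge k_i-t)\le1/|B|.$$

**Proof:** Slide $i$ through $B\setminus\{i\}$. We show that the event holds for at most one position. Suppose it holds for $\tau<\tau'$, with optima $x,x'$. Then $x_{ij}>t\ge x'_{ij}$ and $x'_{ij'}>t\ge x_{ij'}$. So $\Delta(x,x')$ contains the path $j\to i\to j'$.

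Delete row $i$, and let $U$ be the set of vertices that can now reach $j$. By Lemma 1, $j'\notin U$. The remaining rows send at most $\beta(U)+t$ to the columns of $U$ in $x$, and at least $\beta'(U)-t$ in $x'$, apart from the demands of cities outside $B$, which cancel. By (1), the net outflow of $U$ is at most $-\kappa_\tau+2t<0$. This is impossible. ∎

With $t=0$, this says that each city is isolated with probability at most $1/n$, whatever $c$ and $k$ are.

**Lemma 4:** Fix $k$, $Q$, a set $S$ of $s\le n/2$ cities, and a set $Z_0$. Then
$$\Pr(S\text{ is closed in }\hat x,\ Z=Z_0)\le2^{|Z_0|-s}.$$

**Proof:** We may assume $s>|Z_0|$. Form $s-|Z_0|$ disjoint pairs of cities outside $Z_0$, each with exactly one city in $S$, and slide within each pair. Suppose the event holds for two different position vectors. The two optima agree on the loops of $Z_0$, so Lemma 1 applies.

Let $J$ be the columns owned by $S$ only in the first case, and $J'$ those owned by $S$ only in the second. On the rows of $S$, the sources are $J$ and the sinks are $J'$. On the other rows, the sources are $J'$ and the sinks are $J$. This contradicts Lemma 1(b). ∎

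### 2.4 The Worst Matrix

**Proof of Theorem 3:** Suppose $x_{jl}>0$ and $x_{rj}>0$ with $l,r\ne j$. Moving a unit from these two cells to $(j,j)$ and $(r,l)$ would lower the cost. So $x_{jj}$ is the smaller of the sums of row $j$ and column $j$. It follows that every cycle of $\pi$ on which $k$ is constant is a closed set.

In particular, $x$ is disconnected if $\pi$ has a fixed point. This proves the first bound.

For the second, apply inclusion-exclusion to families of disjoint cycles on each of which $k$ is constant. A family covering $r$ cities occurs with probability $1/(n)_r$. The signs $(-1)^{\text{number of cycles}}$ sum to zero over the permutations of any set with two or more elements. Hence only sets with at most one city of each value contribute. The probability that there is no such cycle is
$$\sum_{V}(-1)^{|V|}\,\frac{\prod_{v\in V}p_vn}{(n)_{|V|}}=\prod_v(1-p_v)+o(1),$$
where $V$ ranges over sets of values. ∎

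## 3. Analysis of Connectivity

We prove Theorem 1 in Subsections 3.1–3.4, and Theorem 2 in Subsection 3.5.

### 3.1 Preliminaries

Fix $0<\delta<1$, and put
$$\omega=\lceil1/\delta\rceil,\qquad \gamma=\frac1{4\lceil\log_{3/2}4A\rceil}.$$
We shall choose a small constant $\eta>0$, and after it a small constant $\varepsilon$ with $0<\varepsilon\le\gamma/2$. Both $n$ and $K$ are taken large in terms of all these constants. Define
$$\theta=\eta K,\qquad t=121\omega\theta,\qquad Q=\{i:k_i>2t\},\qquad Y=\{i\in Q:x_{i\pi(i)}\ge k_i-t\}.$$
We may assume $2t<K/(4A)$ and $\omega<\theta/4$. From now on $\hat x$ is the optimum of $T_Q$ for this $Q$.

**Proposition 1:** $\hat x$ is disconnected with probability at most $2\delta+o(1)$.

A connected $\hat x$ satisfies all the caps of $T'$, so it is also the optimum of $T'$. Since $\delta$ is arbitrary, Proposition 1 implies Theorem 1(a).

Call $k$ *regular* if at least $n/2$ cities have $k_i\ge K/(4A)$. Each city has this property with probability at least $3/4$, so $k$ is regular with probability $1-o(1)$. If $k$ is regular, then $|Q|\ge n/2$. Also, some interval $[a,3a/2]$ with $a\ge K/(4A)$ contains $k_i$ for at least $2\gamma n$ cities.

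Call $(k,\pi)$ *good* if $k$ is regular and $|Y|\le\omega$. Lemma 3 gives $\mathbb E|Y|\le1$, so $(k,\pi)$ is good with probability at least $1-\delta-o(1)$. For good outcomes, Lemma 2(b) gives
$$\|\hat x-x\|\le\omega,\qquad\text{and hence}\qquad Z\subseteq Y.\tag{2}$$

We shall repeatedly divide the cities into *classes*, by cutting $(0,K]$ into intervals of a given width and grouping the cities according to $k_i$. The *profile* of a set $S$ records how many of its cities lie in each class. We write $g(S)$ for the number of sets with the same profile as $S$. For any $M$,
$$\#\{S:|S|=s,\ g(S)<M\}\le M\cdot\#\{\text{profiles of size }s\}.\tag{3}$$

### 3.2 Small Components

For a set $S$ of $s$ cities, let $\mathcal E_S$ be the event that $(k,\pi)$ is good and $S$ is closed in $\hat x$. Let $G$ be the digraph of $\hat x$ on $S$. Its cells form a forest together with some loops, so $G$ has at most $3s$ arcs.

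**Lemma 5:** There is a constant $C$, depending only on $A$ and $\omega$, such that the following hold for $1\le s\le\gamma n/2$.

(a) For every fixed $k$, $\Pr(\mathcal E_S)\le C^s/\binom ns$.

(b) Assign to each digraph $G_0$ on $S$ with at most $3s$ arcs an event $\mathcal B(G_0)$. Suppose these events depend only on $(k_i)_{i\in S}$ and have probability at most $q$. Then $\Pr(\mathcal E_S\text{ and }\mathcal B(G))\le qC^s/\binom ns$.

**Proof:** Fix a candidate $Z_0$ for $Z$, with $|Z_0|\le\omega$. Put $W=S\cup Z_0$ and $w=|W|$, so that $w<\gamma n$. Condition on the $k_i$ outside $S$. We may assume that at least $\gamma n$ cities outside $W$ have $k_i\in[a,3a/2]$ for some $a\ge K/(4A)$, since otherwise $k$ is not regular.

Sort these cities, and form $w$ consecutive blocks of $m-1$ cities each, where $m=\lceil\gamma n/w\rceil$. Slide each city of $W$ through its own block. Let $\tau$ be the vector of positions.

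Call a pair $(\tau,G)$ *admissible* if, for *some* values of $(k_i)_{i\in S}$, the resulting $\hat x$ has $Z=Z_0$, has $S$ closed, and has digraph $G$ on $S$. The set of admissible pairs does not depend on the actual values on $S$. We claim that an admissible pair is determined by the indegrees and outdegrees of $G$.

Take two admissible pairs $(\tau,G)$ and $(\tau',G')$ with the same degrees. In the optima witnessing them, replace each positive entry in the rows of $S$ by $1$. The resulting flows $y,y'$ have equal row sums. They are $E$-extreme and $E'$-extreme, where $E$ and $E'$ are the respective loops of $Z_0$.

On a cell of $E$ in a row of $S$, we have $y=1\ge y'$. On a cell of $E$ in a row $i\notin S$, we have $y=k_i-1$, while $y'$ is either $k_i-1$ or at most $1$. So $y\ge y'$ on $E$, and likewise $y'\ge y$ on $E'$. Thus Lemma 1 applies. If $\tau=\tau'$, it gives $G=G'$.

Suppose $\tau\ne\tau'$. Consider the cities of $W$ whose positions differ. Let $J$ be their columns under $\tau$, and $J'$ their columns under $\tau'$. These sets are disjoint.

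*Each column of $J'$ is reachable from $J$.* If its city is in $S$, the column is a sink on the rows of $S$, and all sources on those rows lie in $J$. If its city is $i\in Z_0\setminus S$, then, since $k_i\ge3$, there is a path through row $i$ from the column of $i$ in $J$.

*Each $j\in J$ is reachable from $J'$.* Keep only the rows outside $W$, and let $U$ be the set of vertices that can reach $j$. Each row of $Z_0\setminus S$ has just one unit off its loop. So, in either flow, the amount that the kept rows send to $U$ is within $\omega$ of the demand in $U$ of the cities outside $W$. Now use (1), or its negative, in each block. Each column of $J$ contributes at most $-a$ to the difference of these demands. The columns outside $J\cup J'$ contribute at most $a/2$ in total, because the blocks are consecutive in sorted order. If $U$ missed $J'$, its net outflow would be at most $-a+a/2+2\omega<0$.

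These two statements contradict Lemma 1(b), and the claim follows.

There are therefore at most $\binom{3s}s^2\le64^s$ admissible pairs. Each position vector has probability $m^{-w}\le(w/\gamma n)^w$, independently of the values on $S$. So $Z_0$ contributes at most $64^s(w/\gamma n)^w$ to (a), and at most $q$ times this to (b).

For each $w\in[s,s+\omega]$, the number of candidates $Z_0$ is at most
$$2^s\binom{n-s}{w-s}\le2^s(2en/w)^w\Big/\binom ns.$$
The total in (a) is at most $(\omega+1)128^s(2e/\gamma)^{s+\omega}/\binom ns$. Both parts follow. ∎

Next we bound the number of closed sets that are held together by large flows. If $S$ is closed in a flow $y$, the cells with $y\ge\theta$ divide the $2s$ rows and columns of $S$ into connected *pieces*. Call $S$ *$h$-compact* if it is closed, with at most $h$ pieces, in some flow $y$ with $\|y-x\|\le\omega$.

**Lemma 6:** Fix $k$ and $s$, and use classes of width $\theta/(4s)$. Then
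$$\sum_{|S|=s}g(S)\Pr(S\text{ is $h$-compact})\le\sum_{j\le h}\binom{2n}j.$$

**Proof:** Let $S'$ have the same profile as $S$. Fix a product $\sigma$ of at most $s$ transpositions within classes that exchanges $S\setminus S'$ with $S'\setminus S$. By Lemma 2(a), replacing $\pi$ by $\pi'=\pi\sigma$ changes $x$ by at most $\theta/4$.

If $y$ witnesses that $S$ is $h$-compact for $\pi$, the new optimum $x'$ satisfies $\|x'-y\|<\theta/2$. Hence the rows $S$ and the columns $\pi'(S')=\pi(S)$ form a union of at most $h$ components of the graph of cells with $x'\ge\theta/2$.

The permutation $\pi'$ is uniform. For any one permutation, at most $\sum_{j\le h}\binom{2n}j$ pairs $(S,S')$ give such a union. Summing over all pairs proves the lemma. ∎

A *coincidence* in $S$ is either a city with $k_i\le2t$, or an arc $(i,l)$ of $G$ with $i\ne l$ and $|k_i-k_l|\le t$. Put $\alpha=1/(20\omega)$.

**Lemma 7:** Let $(k,\pi)$ be good, and let $S$ be a component of the digraph of $\hat x$, with $s$ cities. Then one of the following holds.

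(i) $S$ has at least $s/(30\omega)$ coincidences on disjoint sets of cities.

(ii) $S$ is $(1-\alpha)s$-compact.

(iii) There are $i,l\in Y$ with $k_i-k_l>t$ such that $\{i,l\}$ becomes $1$-compact when their columns are exchanged.

**Proof:** Let $S$ have $h$ pieces in $\hat x$. By (2), we may assume $h>(1-\alpha)s$. Call a cell *light* if $0<\hat x_{ij}<\theta$. Call a piece *small* if it has at most two vertices and meets at most $120\omega$ light cells.

A small piece with one vertex gives a city with $k_i\le t$. A small piece whose two vertices belong to different cities gives an arc with $|k_i-k_l|\le t$. If a small piece consists of the row and column of one city $i$, then $x_{i\pi(i)}\ge k_i-t$ by (2), so $k_i\le2t$ or $i\in Y$. Thus every small piece gives a coincidence or is the loop of a city of $Y$.

Suppose first that $s\ge20\omega$. At most $2s/3$ pieces have three or more vertices. At most $s/20$ pieces meet more than $120\omega$ light cells, and at most $\omega\le s/20$ are loops of $Y$. Since $h>0.9s$, more than $s/10$ small pieces give coincidences. Each shares a city with at most two others. So at least $s/30$ of them involve disjoint sets of cities, and (i) holds.

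Suppose now that $s<20\omega$. Then $h\ge s$, and every piece with at most two vertices is small. One coincidence would give (i), so assume there is none. Then no piece has a single vertex. Hence all pieces have two vertices, and all are loops of $Y$. Since $Y\subseteq Q$, the caps force $s\ge2$. Let $i\in S$ have the largest $k_i$, and let $(i,l)$ be an arc of $G$ with $l\ne i$. Then $k_i-k_l>t$.

Take potentials certifying $\hat x$. All loops of $S$ have nonpositive reduced cost. Lower the potentials of column $\pi(i)$ and of the rows in $S\setminus\{i\}$ until these loops have reduced cost zero. No reduced cost falls. Those of the cell $(i,\pi(l))$ and of the support outside $S$ do not change.

Define $y$ to equal $\hat x$ on the rows outside $S$. On the rows of $S$, let its only positive entries be
$$y_{i\pi(i)}=y_{l\pi(l)}=k_l,\qquad y_{i\pi(l)}=k_i-k_l,\qquad y_{r\pi(r)}=k_r\quad(r\in S\setminus\{i,l\}).$$
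After the columns of $i$ and $l$ are exchanged, $y$ is feasible for $T_{Z\setminus S}$. The new potentials show that it is optimal. By Lemma 2(b), it is within $\omega$ of the new optimum of $T$. The set $\{i,l\}$ is closed in $y$ and has one piece, so (iii) holds. ∎

We now bound the probability of a good outcome having a component of size $s\le\varepsilon n$, taking the three cases in turn.

*Case (i).* For a fixed $G$ there are at most $4s$ possible coincidences. Each has probability at most $A(2t+1)/K\le\rho$, where $\rho=243A\omega\eta$. Coincidences on disjoint sets of cities are independent. So, for $\rho<1$, Lemma 5(b) applies with $q=16^s\rho^{s/(30\omega)}$. The total probability is at most
$$\sum_{s\ge1}\big(16C\rho^{1/(30\omega)}\big)^s.$$
Since $C$ does not depend on $\eta$, we can choose $\eta$ to make this at most $\delta$.

*Case (ii).* Fix $k$. Put $h=(1-\alpha)s$ and $\lambda=(s/n)^{\alpha s/2}$. The right side of Lemma 6 is at most
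$$(2en/h)^h\le(4e)^s\lambda^2\binom ns.$$
So the sets with $g(S)\ge\lambda\binom ns$ contribute at most $(4e)^s\lambda$.

There are $\lceil4s/\eta\rceil$ classes, and hence at most $(17/\eta)^s$ profiles. By (3) and Lemma 5(a), the remaining sets contribute at most $(17C/\eta)^s\lambda$. With $C'=4e+17C/\eta$, the total is at most
$$\sum_{1\le s\le\varepsilon n}\big(C'(s/n)^{\alpha/2}\big)^s.$$
Choose $\varepsilon$ so that $C'\varepsilon^{\alpha/2}\le1/2$. Each term is then at most $2^{-s}$ and tends to zero, so the sum is $o(1)$.

*Case (iii).* Fix a regular $k$, and use Lemma 6 with $s=2$ and $h=1$. There are $O(1)$ classes. So only $O(n^{2/3})$ cities lie in classes with fewer than $n^{2/3}$ members. By Lemma 3, $Y$ contains such a city with probability $O(n^{-1/3})$.

Otherwise $i$ and $l$ lie in two different classes of size at least $n^{2/3}$, and $g(\{i,l\})\ge n^{4/3}$. Exchanging the columns of a fixed pair preserves the distribution of $\pi$. These pairs therefore contribute at most $(2n+1)/n^{4/3}=o(1)$.

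Altogether, small components contribute at most $\delta+o(1)$.

### 3.3 Large Components

In this subsection and the next, the classes have width $Kn^{-2/3}$. The *coloring* records, for each column, the class of its owner. Given $k$ and the coloring, $\pi$ consists of independent uniform bijections, one for each class. Let $\bar x$ be the conditional expectation of $x$, and put $\xi=Kn^{-1/8}$.

We first show that $x$ is close to $\bar x$, by the standard martingale for permutations (see [Mc]). Reveal $\pi$ one city at a time. The completions of two possible choices at any step correspond to each other by one exchange within a class. By Lemma 2(a), each step changes the conditional expectation of an entry of $x$ by at most $Kn^{-2/3}$.

Azuma's inequality says that a martingale with $n$ steps of size at most $b$ moves by $\xi$ or more with probability at most $2\exp(-\xi^2/2nb^2)$. Therefore
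$$\Pr(\|x-\bar x\|\ge\xi)\le2n^2\exp(-n^{1/12}/2).\tag{4}$$

Put $\theta_0=2\xi+\omega$, and note that $\theta_0=o(K)$.

**Lemma 8:** For fixed $0<\mu<1$, with probability $1-o(1)$ the cells with $x_{ij}>\theta_0$ divide the rows and columns into at most $\mu n$ components.

**Proof:** The support of $x$, viewed as a $0$–$1$ flow, is an $\emptyset$-extreme forest. By Lemma 1(a) it is determined by its degrees (compare [Po]). So, for the given $c$, there are at most $16^n$ possible supports. There are at most $64^n$ ways to choose a support together with its set of cells exceeding $\theta_0$.

Fix such a choice with more than $\mu n$ components. It suffices to show that it occurs with probability $(o(1))^n$.

Put $L=12/\mu$. At least $\mu n/2$ of the components have at most $L$ vertices and meet at most $L$ of the remaining support cells. Consider only these components. If one has rows $R$ and columns $J$, then our choice can occur only if
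$$\Big|\sum_{i\in R}k_i-\sum_{\pi(i)\in J}k_i\Big|\le L\theta_0.\tag{5}$$

Let $r=\lceil\mu n/4\rceil$. The probability that $\pi(R)=J$ for at least $r$ of these components is at most $4^nL^r/(n)_r=(o(1))^n$.

For any other $\pi$, at least $\mu n/4$ of them have $\pi(R)\ne J$. Each shares cities with at most $L$ others. So we can select at least $\mu n/(4L+4)$ that involve disjoint sets of cities. Given $\pi$, their conditions (5) are independent. Each contains some $k_i$ with coefficient $\pm1$, and so has probability at most $A(2L\theta_0+1)/K=o(1)$. ∎

**Proof of Proposition 1:** A disconnected $\hat x$ has a component with at most $n/2$ cities. By Subsections 3.1 and 3.2, it remains to show that the union of the events $\mathcal E_S$ with $\varepsilon n\le|S|\le n/2$ has probability $o(1)$.

There are $2^{o(n)}$ profiles. By (3), at most $2^{\varepsilon n/2+o(n)}$ sets have $g(S)<2^{\varepsilon n/2}$. For each of them, Lemma 4 and (2) give $\Pr(\mathcal E_S\mid k)\le(n+1)^\omega2^{\omega-\varepsilon n}$. Their total contribution is $o(1)$.

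For the other sets, let $\Gamma$ be the graph of cells with $\bar x_{ij}>\xi+\omega$. It depends only on $k$ and the coloring. By (4), we may assume $\|x-\bar x\|<\xi$. Then $\Gamma$ contains every cell with $x_{ij}>\theta_0$. By Lemma 8, we may also assume that $\Gamma$ has at most $\varepsilon n/4$ components.

By (2), $\Gamma$ lies inside the support of $\hat x$. The rows and columns of a closed set must therefore form one of at most $2^{\varepsilon n/4}$ unions of components of $\Gamma$. Given $k$ and the coloring, a union with rows $S$ and columns $J$ has $\pi(S)=J$ with probability at most $1/g(S)\le2^{-\varepsilon n/2}$. The total is again $o(1)$. ∎

### 3.4 Isolated Cities

**Proof of Theorem 1(b):** If no city of $Q$ is isolated in $x$, then $x=\hat x$. By Proposition 1, it suffices to show that this has probability at least $1/e-o(1)$.

Only $O(n^{5/6})$ cities lie in classes with fewer than $n^{1/6}$ members. By Lemma 3 with threshold zero, the probability that one of them is isolated is $o(1)$.

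Condition on $k$ and the coloring. *Mark* a city $i\in Q$ if its class has at least $n^{1/6}$ members and some column $j(i)$ of that class has $\bar x_{ij(i)}>k_i-\xi$. Both $\xi$ and the class width are $o(t)$. The row and column sums of $\bar x$ therefore show that $j(i)$ is unique, and that different marked cities have different $j(i)$.

Call a marked city a *hit* if $\pi(i)=j(i)$. When $\|x-\bar x\|<\xi$, every isolated city of $Q$ in a large class is a hit, and every hit lies in $Y$. Let $\Lambda$ be the conditional expected number of hits. By Lemma 3 and (4), $\mathbb E\Lambda\le1+o(1)$.

Consider a class with $\nu$ members, and take its marked cities in order. Given that no earlier one is a hit, the next one, $i$, is a hit with probability at most $1/\nu$. To see this, suppose $i$ is a hit and exchange its column with that of any of the other $\nu-1$ cities. This destroys the hit and creates none, and the exchange can be recovered from the result. (This is the switching argument of [ES].)

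Since $1-1/\nu\ge e^{-1/(\nu-1)}$, the conditional probability of no hit in any class is at least $\exp(-(1+o(1))\Lambda)$. By Jensen's inequality, its expectation is at least $1/e-o(1)$. ∎

### 3.5 Few Distinct Values

We turn to Theorem 2. Let $D\le1/p$ be the number of values, and put $n_v=p_vn$. Each class now consists of the cities of one value, so the coloring determines $x$.

Call a cell *simple* if it is an entire component of the support of $x$. Its row and column have the same value. Let $m_v$ be the number of simple cells of value $v$.

**Lemma 9:** With probability $1-o(1)$, $m_v\le(p_v+o(1))n_v$ for all $v$.

**Proof:** Put $r=\lfloor\sqrt n\rfloor$, and let $R$ be a set of $r$ cities of value $v$. We first show that
$$\Pr(\text{all cities of $R$ are isolated})\le(r+1)^D/(n)_r.\tag{6}$$

Let $n'_u$ count the cities of value $u$ outside $R$. Summing over nonnegative integers $e_u$ with total $r$, we have
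$$\sum_e\prod_u\binom{n'_u+e_u}{e_u}=\binom{n+D-1}r.$$
So we can fix $e$ for which the product is at least $\binom nr/(r+1)^D$.

Generate $\pi$ as follows. Label the columns at random, giving $n'_u+e_u$ of them the label $u$. Choose a uniformly random ordered $r$-tuple of distinct columns containing $e_u$ of each label $u$, and give it to $R$. Give the remaining columns of label $u$ at random to the remaining cities of value $u$. By symmetry among the columns, $\pi$ is uniform.

Given the labels, there are at least $(n)_r/(r+1)^D$ tuples, and the tuple determines $x$. Suppose two tuples both isolate every city of $R$. If they have different underlying sets, the sources and sinks on the rows of $R$ are the sinks and sources on the other rows. This contradicts Lemma 1(b). If they have the same underlying set, they give the same $x$, and so they are equal. This proves (6).

If the rows of $R$ all lie in simple cells, then, given the coloring, all of $R$ is isolated with probability $1/(n_v)_r$. Summing (6) over $R$ gives
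$$\mathbb E\,(m_v)_r\le(r+1)^D\,\frac{((n_v)_r)^2}{(n)_r}\le(r+1)^D(p_vn_v)^r.$$
By Markov's inequality, the probability that $m_v\ge(1+n^{-1/4})p_vn_v+r$ is $o(1)$. ∎

**Proof of Theorem 2:** Fix a coloring that satisfies Lemma 9, and put $\nu_v=n_v-m_v$. Since $p_v\le1-p$, we have $\nu_v=\Theta(n)$.

Within class $v$, ownership is a uniform perfect matching between the rows and the columns. Together with the simple cells, it forms alternating paths and cycles. Treat the simple cells one at a time. If a cell does not itself belong to the current matching, delete its two vertices and match their partners to each other. This leaves a uniform matching with one pair fewer. Hence the probability of no cycle in any class is
$$\prod_v\prod_{j=0}^{m_v-1}\Big(1-\frac1{n_v-j}\Big)=\prod_v\frac{\nu_v}{n_v}\ge\prod_v(1-p_v)-o(1).$$

Given that there is no cycle, the resulting matchings on the remaining vertices are uniform and independent. These vertices form components of the support, each with at least three vertices. A closed set of cities corresponds to a collection of these components that is preserved by the matchings. Such a collection has equally many rows and columns of each value $v$, say $s_v$. A given collection with these numbers is preserved with probability $\prod_v\binom{\nu_v}{s_v}^{-1}$.

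We count the collections with given $(s_v)$ by an entropy argument of Shearer's type [CGFS]. Choose one uniformly, and let $q_P$ be the probability that it contains component $P$. Let $H$ be the binary entropy function, with natural logarithms, and let $|P|$ be the number of vertices of $P$. The logarithm of the number of collections is at most
$$\sum_PH(q_P)\le\frac13\sum_P|P|\,H(q_P)\le\frac23\sum_v\nu_vH(s_v/\nu_v).$$
The last step applies concavity separately to the rows and to the columns of each value.

So the expected number of preserved collections with these numbers is at most $\prod_vf_v(s_v)$, where
$$f_v(s)=e^{(2/3)\nu_vH(s/\nu_v)}\Big/\binom{\nu_v}s.$$
We have $f_v(0)=f_v(\nu_v)=1$. The standard bound $\binom\nu s\ge e^{\nu H(s/\nu)}/\sqrt{8s}$ gives
$$\sum_{0<s<\nu_v}f_v(s)\le2\sum_{1\le s\le\nu_v/2}\sqrt{8s}\,(s/\nu_v)^{s/3}=o(1).$$
Therefore the collections having $0<s_v<\nu_v$ for some $v$ contribute at most $(2+o(1))^D-2^D=o(1)$.

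Every other collection corresponds to a union of whole classes of cities. There are fewer than $2^D$ proper nonempty unions. By Lemma 4 with $Q=\emptyset$, applied to the union or its complement, each is closed with unconditional probability at most $2^{-pn}$. The theorem follows. ∎

## 4. Discussion

Under the hypotheses of Theorem 1, the $n^{\Theta(n)}$ transportation problems of [CP] can almost always be replaced by one capacitated problem. The caps are necessary for this: without them, Theorem 3 rules out any limiting guarantee above $1/e$. A connected solution certifies its own optimality, so the test can safely precede any exact algorithm.

Our theorems are asymptotic in $n$, and the constants in the proof of Theorem 1 are large. They give no useful estimate for the six or ten cities contemplated in [CP], although Lemmas 3 and 4 hold for every $n$. They also concern probabilities of success, and not worst-case or expected running time. Symmetric distances are in general outside the model, because permuting the columns destroys symmetry.

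Two questions remain open. Does the bound $\prod_v(1-p_v)-o(1)$ hold for every deterministic vector $k$, including those with distinct, nearly equal entries? And what is the limiting success probability of $T$ when the entries of $d$ are independent and uniform?
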